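\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
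\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Local feedback for SCBF equations on large domains]{Large-volume limit of the value function and nearly optimal local feedback for stochastic convective Brinkman-Forchheimer equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the two- and three-dimensional stochastic convective Brinkman-Forchheimer equations on a torus of side $L$, with absorption exponent $r>3$, or $r=3$ and $4\beta\mu>1$. Each unit cell carries a copy of the same bounded actuator and an independent copy of the same smooth, solenoidal, nonzero noise. The cost is taken over a fixed time interval. It may be the enstrophy, and it need not be convex in the velocity. Suppose that the spatial statistics and the energy density of the initial velocities converge to those of an ergodic law as $L\to\infty$. We prove that the value function per unit volume then converges to the value of a control problem for homogeneous flows in $\R^d$. Moreover, for each such law and each $\eps>0$, a single feedback, independent of $L$, is $\eps$-optimal per unit volume on all large tori. At finitely many sampling times, every actuator applies the same Lipschitz function to finitely many measurements of the current velocity near it. No smallness condition is imposed on the data or the horizon. The main obstacle is the long range of the pressure. Examples show that neither the ergodicity nor the noise can be omitted.
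\end{abstract}

\maketitle

\section{Introduction}
This article concerns the optimal control of stochastic convective Brinkman-Forchheimer (SCBF) equations on large domains. We ask how the value function grows with the domain, and how much of the flow an actuator must observe in order to act almost optimally.

\subsection{The model}
Let $d\in\{2,3\}$, $T>0$ and $L\in\N$. Put $\T^d_L=(\R/L\Z)^d$ and $\Lambda_L=(\Z/L\Z)^d$, and identify functions on these sets with periodic functions on $\R^d$ and $\Z^d$. Let $\mathbb H_L$ be the space of divergence-free fields in $L^2(\T_L^d;\R^d)$. We study
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\d u+\big[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla\mathfrak p\big]\d t\\
&\hspace{25mm}=\sum_{z\in\Z^d}b(x-z)a_z(t)\,\d t+\sum_{z\in\Z^d}\sigma(x-z)\,\d B_z(t),\\
&\dv u=0,\qquad u(0)=y\in\mathbb H_L.
\end{aligned}\right.
\end{equation}
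Here $(B_z)_{z\in\Lambda_L}$ are independent $\R^{n_2}$-valued Brownian motions on a filtered probability space. The controls $(a_z)_{z\in\Lambda_L}$ are progressively measurable with values in $\U\subset\R^{n_1}$. Thus the fluid is driven by an array of identical localized actuators and by a random force with finite correlation length. The cost and the value function are
\begin{align}
J_L(y;a)&=\E\bigg[\int_0^T\Big(\int_{\T^d_L}\ell(u,\nabla u)\,\d x+\sum_{z\in\Lambda_L}\fc(a_z)\Big)\d t+\int_{\T^d_L}g(u(T))\,\d x\bigg],\label{cost}\\
\cV_L(y)&=\inf_a J_L(y;a),\notag
\end{align}
where the infimum also runs over the filtered probability spaces.

\begin{hypothesis}\label{hyp}
\begin{enumerate}
\item[(i)] $\mu,\beta>0$, $\alpha\ge0$, and either $r>3$, or $r=3$ and $4\beta\mu>1$.
\item[(ii)] $b\in C_c^\infty(\R^d;\R^{d\times n_1})$ and $\sigma\in C_c^\infty(\R^d;\R^{d\times n_2})$. The columns of $\sigma$ are divergence-free, and $\sigma\ne0$.
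\item[(iii)] $\U$ is nonempty, compact and convex, and $\fc:\U\to\R$ is continuous and convex.
\item[(iv)] Both $f=\ell$ and $f=g$ satisfy $|f(\zeta)-f(\zeta')|\le C(1+|\zeta|+|\zeta'|)|\zeta-\zeta'|$.
\end{enumerate}
\end{hypothesis}

One scalar Brownian motion per cell is enough, and $b$ need not be related to $\sigma$. The principal example is the enstrophy minimization problem of \cite{GM}:
\begin{equation}\label{enstrophy}
\ell=|\nabla\times u|^2,\qquad \fc(a)=\tfrac12|a|^2,\qquad g=|u|^2.
\end{equation}

\subsection{Local feedback and the main result}
Dynamic programming formally expresses the optimal $a_z$ through the gradient of the solution of the Hamilton-Jacobi-Bellman (HJB) equation. This gradient is a function of the whole velocity field, and it changes with $L$. We compare the optimal controls with a much smaller class. Write $\sY=L^2_{\rm loc}(\R^d;\R^d)$, $\tau_zy=y(\cdot+z)$, $(y,\chi)=\int_{\R^d}y\cdot\chi\,\d x$ and $\Box=[0,1)^d$.

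\begin{definition}
A \emph{local rule} is a map $\sY\to\U$ of the form $y\mapsto G\big((y,\chi_1),\dots,(y,\chi_n)\big)$, where $\chi_i\in C_c^\infty(\R^d;\R^d)$ and $G:\R^n\to\U$ is Lipschitz. A \emph{local feedback} $\Phi$ consists of times $0=t_0<\dots<t_N=T$ and local rules $\Phi_0,\dots,\Phi_{N-1}$. It prescribes
\begin{equation}\label{feedback}
a_z(t)=\Phi_k\big(\tau_zu(t_k)\big),\qquad t_k\le t<t_{k+1}.
\end{equation}
\end{definition}

A local feedback makes sense on every torus. The closed-loop equation is solved one interval at a time, and its solution is adapted to the noise. We denote its cost by $J_L(y;\Phi)$. An actuator following \eqref{feedback} knows neither its own position nor any earlier state of the flow.

A \emph{homogeneous law} is a probability measure $m$ on $\sY$ which is invariant under $(\tau_z)_{z\in\Z^d}$, is carried by divergence-free fields, and has finite energy density $e(m)=\int\|y\|^2_{L^2(\Box)}m(\d y)$. The spatial statistics of $y\in\mathbb H_L$ are described by the homogeneous law
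\[
m_y=L^{-d}\sum_{z\in\Lambda_L}\delta_{\tau_zy}.
\]
Let $\mathbf d(m,m')$ be the Prokhorov distance plus $|e(m)-e(m')|$. In Section \ref{sec3} we solve \eqref{model} in $\R^d$, with independent $(B_z)_{z\in\Z^d}$, initial law $m$ and homogeneous controls. The infimum of the cost per unit volume in that problem is denoted by $\cW(m)$.

\begin{theorem}\label{main}
Assume Hypothesis \ref{hyp}. Let $m$ be an ergodic homogeneous law and let $\eps>0$. There exist a local feedback $\Phi$ and numbers $L_0,\delta>0$ such that
\begin{equation}\label{mainineq}
\cW(m)-\eps\le\frac{\cV_L(y)}{L^d}\le\frac{J_L(y;\Phi)}{L^d}\le\cW(m)+\eps
\end{equation}
for all $L\ge L_0$ and all $y\in\mathbb H_L$ with $\mathbf d(m_y,m)<\delta$. The same feedback is $\eps$-optimal in $\R^d$ for the initial law $m$. In particular,
\[
\lim_{L\to\infty}L^{-d}\cV_L(y_L)=\cW(m)\quad\text{whenever}\quad\mathbf d(m_{y_L},m)\to0.
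\]
\end{theorem}

The fluid at rest corresponds to $m=\delta_0$. Every ergodic homogeneous law is the limit of some sequence $m_{y_L}$ (Remark \ref{generic}). Since feedback controls are adapted to the noise, \eqref{mainineq} also holds when the infimum defining $\cV_L$ is restricted to Brownian filtrations, as it is in \cite{GM}.

\subsection{Literature survey}
\subsubsection{HJB equations for fluids}
For the 2D stochastic Navier-Stokes equations, Da Prato and Debussche \cite{DD} obtained optimal feedback under nondegenerate noise, and Gozzi, Sritharan and \'Swi\k{e}ch \cite{GSS} developed a theory of viscosity solutions. Gautam and Mohan \cite{GM} extended the latter to the 2D and 3D SCBF equations. They subsequently proved a verification theorem in the deterministic case \cite{GM2}. Synthesis with degenerate noise, under conditions giving $C^{1,1}$ regularity, is treated in \cite{dFSW}. All these results concern a fixed domain.

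\subsubsection{Locality of optimal controls}
For translation-invariant linear-quadratic problems, the spatial decay of the optimal gains goes back to Bamieh, Paganini and Dahleh \cite{BPD}; see \cite{SLQWA} for networks. Nonlinear counterparts have been developed for Markov decision processes on graphs \cite{QWL,CRMC,SC}. They rely on short-range interaction or on conditions of Dobrushin type. The closest to our setting is \cite{SC}, where the state is described by a distribution of neighbourhoods. In computational flow control, identical local controllers are trained and then copied across the domain \cite{Belus,Peitz}. The architecture of \cite{Peitz} is essentially \eqref{feedback} with a time-independent rule. It is motivated there by a finite speed of propagation of information, which an incompressible fluid does not have.

\subsection{Comparison with \cite{GM} and our contribution}
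The work \cite{GM} characterizes the value function for each fixed $L$ as the unique viscosity solution of the HJB equation, for the exponents in its Table 2. It also points out that this characterization does not provide a feedback law. Theorem \ref{main} determines the leading order of that solution as $L\to\infty$. It shows that this order is attained, to any accuracy, by a feedback whose range and number of measurements per actuator do not depend on $L$. We know of no earlier result of this kind for a nonlinear incompressible flow.

We take from \cite{GM} the observation that absorption and diffusion together dominate convection. The relevant inequality is pointwise and uses no Sobolev or Poincar\'e constant. It therefore survives in infinite volume.

\subsection{Difficulties, strategies and approaches}
For short-range systems, one cuts the domain into boxes and pays a surface error. The kernel of the Leray projection decays only like $|x|^{-d}$, so the pressure couples distant boxes at volume order. Proposition \ref{ex1} exhibits this effect: two sequences of initial velocities with the same nonergodic limiting statistics have different values per unit volume. Moreover, even from rest, a controller can create inhomogeneities at every scale between $1$ and $L$.

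As in mean-field control (cf. \cite{Lacker}), we pass to a limit in the laws of controlled systems and then approximate the limit. The local limit of laws loses the action of the pressure at large scales. We therefore adjoin countably many pressure gradients as coordinates, so that the Leray projections converge to a projection $\Pi$. The limiting cost is then determined by the limit law and $\Pi$.

The main step reproduces this pair by admissible systems in $\R^d$. We condition the limit on its spatial averages, and paste the conditioned controls together along a pattern read from an \emph{independent} copy of the torus flow. The pattern satisfies the large-scale pressure constraints, and its independence keeps the pasted control nonanticipating. Finally, the noise makes the velocity aperiodic, so the pattern needed at each sampling time can be generated from the current velocity alone.

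Several tools are classical. Homogeneous statistical solutions were introduced by Vishik and Fursikov \cite{VF}. The calculus of stationary fields and the use of oscillating test functions come from homogenization \cite{JKO}, and convergence in varying spaces follows \cite{KS}. The pasting is inspired by constructions of constrained Young measures \cite{FM}. The approximation of joinings by factors is a familiar use of Rokhlin's lemma (cf. \cite{BK}). The threshold $4\beta\mu=1$ appears in \cite{HR}.

\subsection{Future scopes in this direction}
The proof uses compactness. It gives no bound on $L_0$, on the number of sampling times, or on the range of $\Phi$ in terms of $\eps$. The feedback depends on $m$ and $T$. We do not treat long-run average costs or the case $\beta=0$.

\subsection{Organization of the paper}
Section \ref{sec2} introduces homogeneous fields, and Section \ref{sec3} formulates the control problem for them. Section \ref{sec4} proves continuous dependence on the law of the data. The first inequality of \eqref{mainineq} is proved in Section \ref{sec5} and the last in Section \ref{sec6}. Appendix \ref{app} contains two counterexamples.

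\section{Functional framework}\label{sec2}
Hypothesis \ref{hyp} is in force in Sections \ref{sec2}--\ref{sec6}. We put $p=r+1\ge4$ and $p'=p/r$.

\subsection{Function spaces}
A \emph{homogeneous space} is a probability space $(\Omega,\sF,\mathbb P)$ with a measure-preserving action $(\tau_z)$ of $\Z^d$. We take $\sF$ countably generated up to null sets, which is no restriction below. The $\sigma$-algebra of invariant events is denoted by $\mathscr I$. A \emph{field} is a measurable function on $\Omega\times\R^d$ with $f(\tau_z\omega,x)=f(\omega,x+z)$. A family with $a_z=a_0\circ\tau_z$ is called homogeneous and is identified with the field $a_{\lfloor x\rfloor}$. We set
\[
\bE f=\E\int_\Box f\,\d x,\qquad\|f\|_q=(\bE|f|^q)^{1/q},\qquad\cX=\{u\in L^p:\nabla u\in L^2\}.
\]
Here $L^q$ is the space of fields with $\|f\|_q<\infty$, derivatives are distributional in $x$, and $\|u\|_\cX=\|u\|_p+\|\nabla u\|_2$.

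The translations in $x$ form a strongly continuous group of isometries of $L^q$, $1\le q<\infty$, and they preserve $\bE$. In particular, $\bE\,\partial_if=0$ if $f,\partial_if\in L^1$. For a bounded random variable $\psi$ and $\chi\in C_c^\infty$, the field
\begin{equation}\label{test}
[\psi,\chi](\omega,x)=\sum_{z\in\Z^d}\psi(\tau_z\omega)\chi(x-z)\quad\text{satisfies}\quad\bE\big(f\cdot[\psi,\chi]\big)=\E\big[\psi\,(f,\chi)\big].
\end{equation}

\subsection{Linear operators}
The spectral theorem for the translation group defines Fourier multipliers on $L^2$. Let $S_R=e^{R\Delta}$. As $R\to\infty$, $S_Rf$ converges to the projection of $f$ on the fields that are constant in $x$:
\begin{equation}\label{mean}
S_Rf\to\bar f:=\E\Big[\int_\Box f\,\d x\,\Big|\,\mathscr I\Big]\quad\text{in }L^2.
\end{equation}
Let $\cP$ be the orthogonal projection onto divergence-free fields and let $\cQ=\mathrm I-\cP$. The symbol of $\cQ$ is $\eta\otimes\eta/|\eta|^2$, with value $0$ at $\eta=0$. Hence
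\begin{equation}\label{split}
\cQ=D_R+\cQ S_R,\qquad D_R:=-\int_0^RS_s\nabla\dv\,\d s,\qquad\|D_R\|_{L^2\to L^2}\le1.
\end{equation}
The operators $D_R-D_{1/R}$ are convolutions with Schwartz kernels, and they converge strongly to $\cQ$. They are uniformly bounded on $L^q(\R^d)$ by Mikhlin's theorem. By transference \cite{CW}, the same bound holds for fields. Therefore
\begin{equation}\label{CZ}
\|\cP f\|_q\le C_q\|f\|_q,\qquad2\le q<\infty,
\end{equation}
with $C_q$ independent of the homogeneous space.

A \emph{solenoidal projection} is an orthogonal projection $\Pi$ in $L^2$ which is bounded on $\cX$ and whose range consists of divergence-free fields. The projection $\cP$ is one example.

\subsection{Bilinear and nonlinear operators}
For $u,w\in\cX$ define
\begin{equation}\label{defN}
\langle\cN(u),w\rangle=\bE\big[(\mu\nabla u-u\otimes u):\nabla w+(\alpha u+\beta|u|^{r-1}u)\cdot w\big].
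\end{equation}

\begin{lemma}\label{mono}
There are $c_0>0$ and $\varrho\ge0$, depending only on $\mu,\beta,r$, such that for divergence-free $u,u'\in\cX$ and $w=u-u'$,
\[
\langle\cN(u)-\cN(u'),w\rangle\ge c_0\big(\|\nabla w\|_2^2+\|w\|_p^p\big)-\varrho\|w\|_2^2.
\]
\end{lemma}

\begin{proof}
Put $\hat u=(u+u')/2$, so that $u\otimes u-u'\otimes u'=\hat u\otimes w+w\otimes\hat u$. Since $\bE\dv(\hat u|w|^2)=0$, the convective contribution is at most $\bE(|\hat u||w||\nabla w|)$ in absolute value. By Hypothesis \ref{hyp}(i), there are $\theta\in(0,1)$ and $\varrho\geq0$ with $s^2/(4\theta\mu)\le\theta\beta s^{r-1}+\varrho$ for all $s\ge0$. Thus
\[
|\hat u||w||\nabla w|\le\theta\mu|\nabla w|^2+\big(\theta\beta|\hat u|^{r-1}+\varrho\big)|w|^2.
\]
On the other hand,
\[
\big(|u|^{r-1}u-|u'|^{r-1}u'\big)\cdot w\ge\tfrac12\big(|u|^{r-1}+|u'|^{r-1}\big)|w|^2\ge\max\{|\hat u|,|w|/2\}^{r-1}|w|^2.
\]
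The claim follows with $c_0=(1-\theta)\min\{\mu,2^{1-r}\beta\}$.
\end{proof}

\subsection{Convergence under varying laws}\label{varying}
Let $\Omega$ be a Polish space on which $\Z^d$ acts continuously. Let $\cL$ be the space of fields which are bounded and jointly continuous, together with all their $x$-derivatives. For every invariant law $\pi$, the space $\cL$ is dense in $L^q(\pi)$, $q<\infty$, since it contains the fields \eqref{test} with $\psi\in C_b(\Omega)$. It is also dense in $\cX$, as one sees by applying $S_R$ with small $R$.

Let $\pi_n\to\pi$ weakly, all laws being invariant. We say that $f_n\in L^q(\pi_n)$ \emph{converges strongly} to $f\in L^q(\pi)$ if
\[
\|f_n-\phi\|_{L^q(\pi_n)}\to\|f-\phi\|_{L^q(\pi)}\quad\text{for all }\phi\in\cL.
\]
We shall use the following properties.
\begin{enumerate}
\item[(S1)] If $\omega\mapsto f(\omega)|_\Box\in L^q(\Box)$ is continuous and $\|f\|^q_{L^q(\Box)}$ is uniformly integrable under $(\pi_n)$, then $f\to f$ strongly.
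\item[(S2)] Suppose that for each $\eta>0$ there is a strongly convergent sequence $f_n'\to f'$ with $\|f-f'\|_q+\limsup_n\|f_n-f_n'\|_q<\eta$. Then $f_n\to f$ strongly. Conversely, if $f_n\to f$ strongly, this condition holds with $f_n'=f'\in\cL$.
\item[(S3)] Strong convergence is preserved by any operation which is uniformly continuous from bounded sets of $L^q$ to $L^{q_1}$, with a modulus independent of the law, and which sends each $\phi\in\cL$ to a fixed bounded field satisfying (S1).
\item[(S4)] If $f_n\to f$ strongly in $L^2$ and $\sup_n\|f_n\|_{2q}<\infty$ for some $q\geq2$, then $f_n\to f$ strongly in $L^q$.
\item[(S5)] If $1<q<\infty$ and $\sup_n\|w_n\|_q<\infty$, then a subsequence has a \emph{weak limit} $w\in L^q(\pi)$. This means that $\bE_{\pi_n}(f_n\cdot w_n)\to\bE_\pi(f\cdot w)$ whenever $f_n\to f$ strongly in $L^{q/(q-1)}$. Moreover, $\|w\|_q\le\limsup_n\|w_n\|_q$.
\end{enumerate}
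Property (S1) follows from weak convergence and (S2) from the triangle inequality. Together they give (S3). For (S5), extract a subsequence along which the pairings converge for a countable dense family in $\cL$, and use duality and (S2). For (S4), note that $f\in L^{2q}$ by (S5), approximate $f$ in $L^{2q}$ by $\phi\in\cL$, and interpolate.

Property (S3) applies to sums, products, $S_R$, $D_R$, the nonlinearities in \eqref{cost} and \eqref{defN}, and the map $f\mapsto(\Phi_k(\tau_zf))_z$ for a local rule $\Phi_k$. Time-dependent fields are covered by treating $t\in[0,T]$ as an additional coordinate, fixed by the action. Strong convergence for each $t$, with a uniform bound on the norms, implies strong convergence in space-time.

\section{Controlled SCBF equations}\label{sec3}
\subsection{Abstract formulation and energy estimates}
Let $\Pi$ be a solenoidal projection, and put
\[
\cX_T=\{v\in L^p(0,T;L^p):\nabla v\in L^2(0,T;L^2),\ \Pi v=v\},\qquad\cY_T=\{v\in\cX_T:\partial_tv\in\cX_T^*\}.
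\]
By the usual reflection and mollification in time, $C^1([0,T];\Pi\cX)$ is dense in $\cY_T$. Consequently $\cY_T\hookrightarrow C([0,T];L^2)$, and the chain rule holds for $\|v\|_2^2$ (cf. \cite[Chapter IV]{GGZ}). We write
\[
|v|_T^2=\sup_{t\le T}\|v(t)\|_2^2+\int_0^T\|\nabla v\|_2^2\,\d t.
\]
Given $y\in\Pi L^2$ and $F\in C([0,T];\cX)$ with $F(0)=0$, consider
\begin{equation}\label{abstract}
u=v+\Pi F,\qquad v\in\cY_T,\qquad\partial_tv+\cN(v+\Pi F)=0\ \text{ in }\cX_T^*,\qquad v(0)=y.
\end{equation}

\begin{proposition}\label{wellposed}
Problem \eqref{abstract} has a unique solution. Suppose that $\|y\|_2+\sup_t\|\Pi F\|_\cX\le M$. The following estimates hold, with constants independent of the homogeneous space and of $\Pi$.
\begin{enumerate}
\item[(i)] $|v|_T+\|v\|_{\cX_T}\le C_M$.
\item[(ii)] If $u'$ is the solution for data $(y,F')$ obeying the same bound, then
\[
|u-u'|_T^2\le C_M\sup_t\|\Pi(F-F')\|_\cX.
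\]
\item[(iii)] If $\tilde v\in\cY_T$, $\rho=\partial_t\tilde v+\cN(\tilde v+\Pi F)$ and $w=v-\tilde v$, then
\[
|w|_T^2\le C\Big(\|w(0)\|_2^2+\sup_{s\le T}\big|\langle\rho,\mathbf 1_{[0,s]}w\rangle\big|\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Since $p\ge4$, the map $v\mapsto\cN(v+\Pi F)+\varrho v$ is bounded and continuous from $\cX_T$ to $\cX_T^*$. It is monotone and coercive by Lemma \ref{mono}. Existence therefore follows from the Galerkin-Minty method \cite[Chapter 2]{Lions}, applied with the weight $e^{-2\varrho t}$. Lemma \ref{mono} for the pair $u,\Pi F$ gives
\[
\tfrac12\tfrac{\d}{\d t}\|v\|_2^2+c_0\big(\|\nabla v\|_2^2+\|v\|_p^p\big)\le\varrho\|v\|_2^2+C_M\|v\|_\cX,
\]
and (i) follows. For (ii), we have
\[
\tfrac12\tfrac{\d}{\d t}\|v-v'\|_2^2+\langle\cN(u)-\cN(u'),u-u'\rangle=\langle\cN(u)-\cN(u'),\Pi(F-F')\rangle.
\]
By (i), the norm of the right side in $L^1(0,T)$ is at most $C_M\sup_t\|\Pi(F-F')\|_\cX$. Lemma \ref{mono} and Gronwall's inequality give (ii). Testing the equation for $w$ with $w$ proves (iii) in the same way, and (iii) implies uniqueness.
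\end{proof}

\begin{remark}\label{factor}
Let $\Pi=\cP$. Suppose that the data are measurable with respect to a sub-$\sigma$-algebra $\mathscr G$ which is stable under the shifts. Conditional expectation given $\mathscr G$ maps $\cP\cX$ into itself. Hence the solution constructed on $(\Omega,\mathscr G)$ is also the solution on $(\Omega,\sF)$. It follows that the joint law of the data and the solution is determined by the law of the data, and that $u|_{[0,t]}$ is a function of $(y,F|_{[0,t]})$. Also, a solution remains a solution after conditioning on an invariant event $A$, because test fields may be multiplied by $\mathbf 1_A$.
\end{remark}

\subsection{Admissible class}
For homogeneous families $(B_z)$ and $(a_z)$ we take
\begin{equation}\label{F}
F(t,x)=\sum_{z\in\Z^d}\Big(\sigma(x-z)B_z(t)+b(x-z)\int_0^ta_z(s)\,\d s\Big)
\end{equation}
in \eqref{abstract}, and we define the cost per unit volume
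\begin{equation}\label{density}
\cJ=\int_0^T\bE\big[\ell(u,\nabla u)+\fc(a)\big]\d t+\bE\,g(u(T)).
\end{equation}
Unless stated otherwise, $\Pi=\cP$. This amounts to requiring the pressure gradient to have zero spatial mean. If each $B_z$ is a Brownian motion and $a_z\in\U$, then $\sup_t\|F\|_\cX$ is bounded by a fixed constant.

An \emph{admissible system} with initial law $m$ is a homogeneous space with a filtration $(\sF_t)$ of shift-stable $\sigma$-algebras, carrying
\begin{itemize}
\item an $\sF_0$-measurable field $y$ with law $m$;
\item a homogeneous family $(B_z)_{z\in\Z^d}$ of independent Brownian motions, whose increments after $t$ are jointly independent of $\sF_t$ and which are adapted to $(\sF_t)$;
\item a homogeneous, progressively measurable, $\U$-valued family $(a_z)_{z\in\Z^d}$.
\end{itemize}
We define $\cW(m)$ as the infimum of $\cJ$ over these systems. It is finite by Proposition \ref{wellposed}. The law of $(B_z)_{z\in\Z^d}$ is denoted by $\W$. It is mixing, so its product with any ergodic law is ergodic. We write $\cJ(m;\Phi)$ for the cost of the local feedback $\Phi$ when $(y,B)$ has law $m\otimes\W$.

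The problem on $\T_L^d$ fits the same framework. If it is posed on $\Omega_0$, take $\Omega=\Omega_0\times\Lambda_L$ with the uniform measure on the second factor, and translate $y$, $B$ and $a$ by the second coordinate. We call this a \emph{torus system}. In it, $\bE=L^{-d}\E\int_{\T_L^d}$, the operator $\cP$ is the usual Leray projection, and \eqref{abstract} is the variational formulation of \eqref{model}. The initial law is $m_y$, and $\cJ=L^{-d}J_L(y;a)$. A torus system is not admissible, since its noise is periodic.

Fix $a^\circ\in\U$ for the rest of the paper.

\begin{lemma}\label{sampling}
Let $N\in\N$ and $t_k=kT/N$. In an admissible system or a torus system, the control can be replaced by one that equals an $\sF_{t_k}$-measurable family $a^k$ on each $[t_k,t_{k+1})$, with $a^0\equiv a^\circ$. The cost increases by at most $CN^{-1/2}$, where $C$ depends on the system only through a bound for $\|y\|_2$.
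\end{lemma}

\begin{proof}
For $k\ge1$, let $a_z^k$ be the average of $a_z$ over $[t_{k-1},t_k]$. Then $F$ changes by $O(1/N)$ in $C([0,T];\cX)$. By Jensen's inequality, the control cost increases by at most $C/N$. Proposition \ref{wellposed}(ii) and Hypothesis \ref{hyp}(iv) bound the change in the other terms.
\end{proof}

A sampled system is described by the law of $\xi=(y,B,a^0,\dots,a^{N-1})$ on the Polish space
\[
\sE=\sY\times C([0,T];\R^{n_2})^{\Z^d}\times(\U^N)^{\Z^d}.
\]
Let $\sA(m)$ be the set of invariant laws on $\sE$ under which $(y,B)$ has law $m\otimes\W$ and, for each $k$,
\begin{equation}\label{causal}
\big(B(t)-B(t_k)\big)_{t\ge t_k}\ \text{ is independent of }\ \big(y,B|_{[0,t_k]},a^0,\dots,a^k\big).
\end{equation}
Condition \eqref{causal} is equivalent to saying that the conditional law of $(a^0,\dots,a^k)$ given $(y,B)$ depends only on $(y,B|_{[0,t_k]})$. The set $\sA(m)$ is weakly closed. Each $\pi\in\sA(m)$ defines an admissible system, whose cost we denote by $\cJ(\pi)$.

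\begin{lemma}\label{conditioning}
Let $m$ be ergodic. Suppose that a homogeneous space carries an equivariant random variable $\xi$ with law in $\sA(m)$, and let $A$ be an invariant event of positive probability. Then the law of $\xi$ given $A$ belongs to $\sA(m)$.
\end{lemma}

\begin{proof}
The conditional law of $y$ is invariant and absolutely continuous with respect to $m$, so it equals $m$. Fix $k$. Let $\psi$ be a bounded function of $(y,B|_{[0,t_k]},a^0,\dots,a^k)$. Let $\chi$ be a bounded centred function of the increments after $t_k$ at finitely many sites. By \eqref{causal}, the variables $(\psi\chi)\circ\tau_z$ and $(\psi\chi)\circ\tau_{z'}$ are orthogonal when $|z-z'|$ is large. Their averages over large cubes thus tend to zero in $L^2(\Omega)$. Since $A$ is invariant, $\E[\mathbf 1_A\psi\chi]=0$. Given $A$, the increments therefore keep their law and satisfy \eqref{causal}. The case $k=0$ identifies the law of $(y,B)$.
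\end{proof}

An invariant law on $\sY$ is called \emph{aperiodic} if $\{y:\tau_zy=y\}$ is a null set for every $z\ne0$.

\begin{lemma}\label{aperiodic}
In any admissible system, the law of $u(t)$ is aperiodic for almost every $t$.
\end{lemma}

\begin{proof}
Fix $z\ne0$ and a nonzero column $\varphi$ of $\sigma$. Put $X(t)=(u(t)-\tau_zu(t),\varphi)$. Test \eqref{abstract} with the divergence-free fields $[\psi,\varphi-\varphi(\cdot-z)]$. By \eqref{test} and Remark \ref{factor}, $X$ has a version which is a continuous semimartingale, with martingale part
\[
\sum_{z'}(s_{z'}-s_{z'-z})\cdot B_{z'}(t),\qquad s_{z'}=\int_{\R^d}\sigma(x-z')^{\top}\varphi(x)\,\d x.
\]
The sequence $s$ is finitely supported and nonzero, so it is not $z$-periodic. The quadratic variation of $X$ is thus a positive multiple of $t$. By the occupation time formula, $\mathbb P(X(t)=0)=0$ for almost every $t$. There are only countably many $z$.
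\end{proof}

\section{Continuous dependence on the law}\label{sec4}
Let $\pi_n\to\pi$ as in Subsection \ref{varying}, and write $\cP_n$, $\cQ_n$ for the projections under $\pi_n$. We write $\cP_n\to\Pi$ if, for every vector field $\phi\in\cL$, the sequence $\cP_n\phi$ has a strong limit $\Pi\phi$ in $L^2$.

In that case \eqref{CZ}, (S4) and (S2) show that $\Pi$ extends to a bounded operator on $L^q(\pi)$, $2\le q<\infty$, and that
\begin{equation}\label{Pconv}
f_n\to f\text{ strongly in }L^q\quad\Longrightarrow\quad\cP_nf_n\to\Pi f\text{ strongly in }L^q.
\end{equation}
Symmetry and idempotence pass to the limit. Testing against $\cL$ gives $\partial_i\Pi\phi=\Pi\partial_i\phi$ and $\dv\Pi\phi=0$. Thus $\Pi$ is a solenoidal projection. It need not be the Leray projection of $\pi$.

\begin{lemma}\label{ergodicP}
If $\pi$ is ergodic, then $\cP_n\to\cP$.
\end{lemma}

\begin{proof}
For $\phi\in\cL$, the mean $\bar\phi$ under $\pi$ is a deterministic vector, and $D_R\phi\in\cL$. Since $\cQ_n$ annihilates constants, \eqref{split} gives
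\[
\limsup_n\|\cQ_n\phi-D_R\phi\|_{L^2(\pi_n)}\le\lim_n\|S_R\phi-\bar\phi\|_{L^2(\pi_n)}=\|S_R\phi-\bar\phi\|_{L^2(\pi)}.
\]
The same bound holds for $\|\cQ\phi-D_R\phi\|_{L^2(\pi)}$. Now use \eqref{mean} and (S2).
\end{proof}

\begin{remark}\label{generic}
Let $m$ be an ergodic homogeneous law, and let $\tilde y_L$ be the periodic extension of $y|_{[0,L)^d}$. For $m$-almost every $y$, the ergodic theorem shows that the empirical laws of $\tilde y_L$ and their energy densities converge to those of $m$. By (S1), Lemma \ref{ergodicP} and \eqref{Pconv}, $L^{-d}\|\cP\tilde y_L-\tilde y_L\|^2_{L^2(\T_L^d)}\to0$. Hence $y_L=\cP\tilde y_L\in\mathbb H_L$ satisfies $\mathbf d(m_{y_L},m)\to0$.
\end{remark}

\begin{proposition}\label{continuity}
Suppose that $\cP_n\to\Pi$. Let $u_n$ solve \eqref{abstract} for $(\pi_n,\cP_n,y_n,F_n)$, and let $u$ solve it for $(\pi,\Pi,y,F)$. Assume that $\sup_{n,t}\|F_n(t)\|_\cX<\infty$ and that, strongly,
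\[
y_n\to y\text{ in }L^2,\qquad F_n(t)\to F(t)\text{ in }L^p,\qquad\nabla F_n(t)\to\nabla F(t)\text{ in }L^2\quad(0\le t\le T).
\]
Then $u_n(t)\to u(t)$ strongly in $L^2$ for each $t$, and $(u_n,\nabla u_n)\to(u,\nabla u)$ strongly in space-time $L^2$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$. By density and the continuity of $\cN$, there is a finite sum $\phi=\sum_j\theta_j(t)\phi_j$, with $\theta_j\in C^1[0,T]$ and $\phi_j\in\cL$, such that $\tilde v=\Pi\phi$ and $\rho=\partial_t\tilde v+\cN(\tilde v+\Pi F)$ satisfy
\[
|v-\tilde v|_T+\|v-\tilde v\|_{\cX_T}+\|\rho\|_{\cX_T^*}\le\eta.
\]
Under $\pi_n$, put
\[
\tilde v_n=\cP_n\phi,\qquad\tilde u_n=\tilde v_n+\cP_nF_n,\qquad\rho_n=\partial_t\tilde v_n+\cN(\tilde u_n),\qquad w_n=v_n-\tilde v_n.
\]
By \eqref{Pconv}, $\tilde u_n$ converges strongly to $\tilde v+\Pi F$ in $L^p$ and its gradient converges strongly in $L^2$. This holds at each time and in space-time. Consequently the three fields
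\[
\partial_t\tilde v_n,\qquad\mu\nabla\tilde u_n-\tilde u_n\otimes\tilde u_n,\qquad\alpha\tilde u_n+\beta|\tilde u_n|^{r-1}\tilde u_n
\]
converge strongly to their counterparts in space-time $L^{p'}$, $L^2$ and $L^{p'}$, respectively. Moreover, $\lim_n\|w_n(0)\|_2\le\eta$, and $\limsup_n\|w_n\|_{\cX_T}\le C$ with $C$ independent of $\eta$.

Take any $s_n\in[0,T]$. By (S5), every subsequence has a further subsequence along which $\mathbf 1_{[0,s_n]}w_n$ has a weak limit $w$ in $L^p$ and its gradient has a weak limit in $L^2$. Integration by parts identifies the latter limit with $\nabla w$. For $\psi\in\cL$, the field $w_n(t)$ is orthogonal to $\psi-\cP_n\psi$, which converges strongly to $\psi-\Pi\psi$. Hence $\Pi w=w$, so $w\in\cX_T$ and $\|w\|_{\cX_T}\le C$. Along this subsequence,
\[
\big|\langle\rho_n,\mathbf 1_{[0,s_n]}w_n\rangle\big|\to|\langle\rho,w\rangle|\le C\eta.
\]
Proposition \ref{wellposed}(iii) now gives $\limsup_n|u_n-\tilde u_n|_T^2\le C\eta$. We conclude by (S2).
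\end{proof}

\begin{corollary}\label{costs}
Fix a partition of $[0,T]$. Suppose that the coordinates of $\Omega$ include $y$, $B$ and some of the controls $a^k$, and that the remaining controls are given by fixed local rules as in \eqref{feedback}. Assume that under each $\pi_n$ the field $y$ is divergence-free and each $B_z$ is a Brownian motion. Assume also that $\bE_{\pi_n}|y|^2\to\bE_\pi|y|^2<\infty$.

If $\cP_n\to\Pi$, then the costs \eqref{density} converge to the cost of problem \eqref{abstract} for $(\pi,\Pi)$. If $\pi$ is ergodic, they converge to the cost for $(\pi,\cP)$.
\end{corollary}

\begin{proof}
Weak convergence and convergence of the energy imply that $\|y\|^2_{L^2(\Box)}$ is uniformly integrable. By (S1), the initial field, the noise term in \eqref{F} with its gradient, and the coordinate controls converge strongly. In particular, $\Pi y=y$. Apply Proposition \ref{continuity} successively on $[0,t_1]$, $[0,t_2]$, and so on. At each stage $u_n(t_k)$ converges strongly, and hence so does the next feedback control, by (S3). The costs converge by (S3). The last assertion follows from Lemma \ref{ergodicP}.
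\end{proof}

\section{Value function and the lower bound}\label{sec5}

\begin{theorem}\label{lower}
Let $m$ be an ergodic homogeneous law. Let $L_n\to\infty$, and let $y_n\in\mathbb H_{L_n}$ satisfy $\mathbf d(m_{y_n},m)\to0$. Then
\[
\liminf_{n\to\infty}L_n^{-d}\cV_{L_n}(y_n)\ge\cW(m).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{sampling}, it suffices to fix $N$, take arbitrary sampled controls on the tori, and prove the lower bound for their costs. Let $\pi_n$ be the laws on $\sE$ of the corresponding torus systems. Passing to a subsequence, we may assume that the costs converge to a number $\cJ_\infty$. The laws $\pi_n$ are tight. Any finite set of sites carries independent Brownian motions once $n$ is large, and \eqref{causal} holds under each $\pi_n$. Every limit point therefore belongs to $\sA(m)$.

\medskip\noindent\textbf{Step-I:} \emph{Adjoining the pressure gradients.}
Let $\sE'=\sE\times\sY^{\N}$, with points $\xi'=(\xi,\gamma_1,\gamma_2,\dots)$. Choose vector fields $\phi_j\in\cL(\sE')$ such that
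\begin{itemize}
\item their span is dense in $L^2$ for every invariant law on $\sE'$;
\item $\phi_j$ depends only on $\xi,\gamma_1,\dots,\gamma_{j-1}$.
\end{itemize}
To do so, use the fields $[\psi,\chi]$. Let $\chi$ range over a countable subset of $C_c^\infty((0,1)^d;\R^d)$ which is dense in $L^2(\Box)$. Let $\psi$ range over a countable unital $\mathbb Q$-algebra of bounded continuous functions which generates the Borel sets, each function involving finitely many $\gamma_i$. Enumerate these fields, inserting zeros where necessary.

Under $\pi_n$, define recursively $\gamma_j=\cQ\phi_j$, and let $\pi_n'$ be the resulting invariant law on $\sE'$. By \eqref{CZ},
\[
\|\gamma_j\|_{L^4(\pi_n')}+\|\nabla\gamma_j\|_{L^2(\pi_n')}\le C_j.
\]
Rellich's theorem gives tightness. Along a subsequence, $\pi_n'\to\pi'$, and the $\sE$-marginal of $\pi'$ belongs to $\sA(m)$. By (S1), $\gamma_j\to\gamma_j$ strongly in $L^2$. The $\cP_n$ are contractions and the $\phi_j$ span a dense set, so (S2) yields $\cP_n\to\Pi$, where $\Pi$ is determined by
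\begin{equation}\label{Pi}
\Pi\phi_j=\phi_j-\gamma_j.
\end{equation}
By Corollary \ref{costs}, $\cJ_\infty$ is the cost associated with $(\pi',\Pi)$. Under $\pi_n'$, identity \eqref{split} reads
\begin{equation}\label{localid}
\gamma_j=D_R\phi_j+S_R\gamma_j,\qquad R>0.
\end{equation}
By (S3), this also holds under $\pi'$.

We shall construct invariant laws $\hat\pi_K\to\pi'$ on $\sE'$, with $\sE$-marginals in $\sA(m)$, such that for each $j$
\begin{equation}\label{goal}
\limsup_{K\to\infty}\|\gamma_j\|_{L^4(\hat\pi_K)}<\infty,\qquad\lim_{K\to\infty}\|\cQ\phi_j-\gamma_j\|_{L^2(\hat\pi_K)}=0.
\end{equation}
The argument just given then shows that their Leray projections converge to the \emph{same} operator \eqref{Pi}. By Corollary \ref{costs}, their costs converge to $\cJ_\infty$. Each of these costs is at least $\cW(m)$, so the theorem will follow.

\medskip\noindent\textbf{Step-II:} \emph{Slowly varying patterns.}
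Fix $K$ and put $\Theta=(\phi_j,\gamma_j)_{j\le K}$. Let $\bar\Theta$ be its mean \eqref{mean} under $\pi'$. This is an invariant random vector in $\R^{2dK}$. For a field $\zeta=(\zeta_j',\zeta_j'')_{j\le K}$, define
\[
\mathcal R\zeta=(\cQ\zeta_j'-\zeta_j'')_{j\le K},\qquad\text{so that}\qquad\|\mathcal R\zeta\|_2\le\sqrt2\,\|\zeta\|_2.
\]
Under $\pi_n'$ we have
\[
\mathcal RS_R\Theta=0,\qquad\|S_R\Theta\|_4\le C_K,\qquad\|\nabla S_R\Theta\|_2\le C_KR^{-1/2}.
\]
For fixed $R$, the field $S_R\Theta$ converges strongly as $n\to\infty$, so its average over $\Box$ converges in law. Let $R\to\infty$, use \eqref{mean}, and take a diagonal sequence. We obtain fields $\zeta^l$, each on its own homogeneous space, such that, with $\zeta_z^l=\int_{z+\Box}\zeta^l\,\d x$,
\begin{equation}\label{pattern}
\mathcal R\zeta^l=0,\qquad\sup_l\|\zeta^l\|_4<\infty,\qquad\|\nabla\zeta^l\|_2\to0,\qquad\zeta_0^l\to\bar\Theta\ \text{ in law}.
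\end{equation}

Choose a Borel map $q:\R^{2dK}\to\{1,\dots,M\}$ and vectors $\mathbf v_1,\dots,\mathbf v_M$ with
\[
\E|\bar\Theta-\mathbf v_{q(\bar\Theta)}|^2\le K^{-2}.
\]
We require each level set of $q$ to have positive measure and null boundary for the law of $\bar\Theta$. A generic fine grid in a large cube, together with the complement of the cube, gives such a map after the null cells are merged with other cells.

Put $\kappa_z^l=q(\zeta_z^l)$. Poincar\'e's inequality and \eqref{pattern} give $\zeta_z^l-\zeta_0^l\to0$ in mean square for each $z$. Hence, for every finite nonempty $Z\subset\Z^d$,
\begin{equation}\label{labels}
\mathbb P(\kappa_z^l=i\text{ for all }z\in Z)\to\pi'\big(q(\bar\Theta)=i\big),\qquad\limsup_{l\to\infty}\|\zeta^l-\mathbf v_{\kappa^l}\|_2\le K^{-1}.
\end{equation}

\medskip\noindent\textbf{Step-III:} \emph{Pasting the conditioned controls.}
Let $\pi^{(i)}=\pi'(\,\cdot\mid q(\bar\Theta)=i)$. By Lemma \ref{conditioning}, its $\sE$-marginal belongs to $\sA(m)$. In particular, $(y,B)$ has the same law $m\otimes\W$ under every $\pi^{(i)}$.

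Take $(y,B)$ with this law. Given $(y,B)$, sample configurations $\xi^{(1)},\dots,\xi^{(M)}\in\sE'$ independently from the conditional laws of $\pi^{(1)},\dots,\pi^{(M)}$. These configurations share the coordinates $(y,B)$. Their joint law is invariant, by uniqueness of disintegration. Take $\zeta^l$ independent of all of them.

Define a new configuration $\hat\xi^{\,l}$ as follows. Keep $(y,B)$. At each site $z$, copy the controls $a_z^k$ and the restrictions $\gamma_j|_{z+\Box}$ from $\xi^{(i)}$, where $i=\kappa_z^l$.

The $\sE$-marginal of its law belongs to $\sA(m)$. Indeed, given $(y,B)$, the joint law of the $M$ families $(a^0,\dots,a^k)$ and the labels is a product. Each factor depends at most on $(y,B|_{[0,t_k]})$. This is \eqref{causal}.

On any fixed window, the labels are constant with probability tending to one as $l\to\infty$. They are independent of the $\xi^{(i)}$. By \eqref{labels}, therefore,
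\begin{equation}\label{glued}
(\hat\xi^{\,l},\kappa^l)\ \text{ converges in law to }\ \big(\xi',\,\kappa\equiv q(\bar\Theta)\big)\ \text{ under }\pi'.
\end{equation}
In the pasted system we also have
\begin{equation}\label{fourth}
\bE|\gamma_j|^4=\sum_{i=1}^M\mathbb P(\kappa_0^l=i)\,\bE_{\pi^{(i)}}|\gamma_j|^4\to\bE_{\pi'}|\gamma_j|^4<\infty.
\end{equation}
Thus $\Theta$ and $\mathbf v_\kappa$ converge strongly in $L^2$ along \eqref{glued}.

\medskip\noindent\textbf{Step-IV:} \emph{The pasted system has the right pressure.}
Evaluate $\Theta$ at $\hat\xi^{\,l}$. By \eqref{split} and $\mathcal R\zeta^l=0$,
\[
\mathcal R\Theta=\big(D_R\phi_j+S_R\gamma_j-\gamma_j\big)_{j\le K}+\mathcal R\big(S_R\Theta-\zeta^l\big).
\]
Fix $R$ and let $l\to\infty$. The norm of the first term tends to zero, by (S3) and \eqref{localid}. In the second term, insert $\mathbf v_{\kappa^l}$ and use \eqref{labels} and \eqref{glued}. This gives
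\[
\limsup_{l\to\infty}\|\mathcal R\Theta\|_2\le\sqrt2\,\Big(\|S_R\Theta-\mathbf v_{q(\bar\Theta)}\|_{L^2(\pi')}+K^{-1}\Big).
\]
The left side does not depend on $R$. Letting $R\to\infty$, we see that it is at most $2\sqrt2/K$.

Choose $l$ so large that $\|\mathcal R\Theta\|_2\le3/K$, the law $\hat\pi_K$ of $\hat\xi^{\,l}$ is within Prokhorov distance $1/K$ of $\pi'$, and the moments in \eqref{fourth} are within $1$ of their limits for $j\le K$. These laws satisfy \eqref{goal}, and the proof is complete.
\end{proof}

\section{Existence of nearly optimal local feedback}\label{sec6}
We use Rokhlin's lemma for $\Z^d$ in the following form \cite{KW}. Let $\nu$ be an aperiodic invariant law on $\sY$, let $Z=\{0,\dots,M-1\}^d$ and let $\eta>0$. Then there is a Borel set $D$ whose translates $\tau_zD$, $z\in Z$, are disjoint and have total measure at least $1-\eta$.

For a Borel map $\Psi:\sY\to\U$, let $\nu^\Psi$ denote the law of $\big(y,(\Psi(\tau_zy))_z\big)$ under $\nu$.

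\begin{lemma}\label{simulation}
Let $\lambda$ be an invariant law on $\sY\times\U^{\Z^d}$ whose first marginal $\nu$ is aperiodic. There are local rules $\Psi_n$ such that $\nu^{\Psi_n}\to\lambda$ weakly.
\end{lemma}

\begin{proof}
It suffices to approximate the integrals of finitely many bounded continuous functions $\psi(y,a)$ which depend on $a$ only at sites with $|z|_\infty\le R$. Take $\eta>0$, $M>R/\eta$, and $D$ as above. Let $Z^\circ$ be the set of sites whose $R$-neighbourhood lies in $Z$.

The law $\nu$ has no atoms, since it is aperiodic. Restrict $\lambda$ to $\{y\in D\}$ and project it onto $(y,a|_Z)$. This measure is a weak limit of measures $\nu|_D(\d y)\,\delta_{H(y)}$ with $H:D\to\U^Z$ Borel. To see this, partition $D$ and $\U^Z$ into sets of small diameter, and split each piece of $D$ in the proportions prescribed by $\lambda$.

Given $H$, set $\Psi(\tau_zy)=H(y)_z$ for $y\in D$ and $z\in Z$, and set $\Psi=a^\circ$ elsewhere. By invariance,
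\begin{align*}
\int\psi\,\d\nu^\Psi&=\sum_{z\in Z^\circ}\int_D\psi\big(\tau_zy,\tau_zH(y)\big)\,\nu(\d y)+O(\eta),\\
\int\psi\,\d\lambda&=\sum_{z\in Z^\circ}\int_{\{y\in D\}}\psi(\tau_zy,\tau_za)\,\lambda(\d y,\d a)+O(\eta).
\end{align*}
For a suitable $H$, the two sums differ by at most $\eta$. This proves the assertion with Borel maps in place of local rules.

Countably many functionals $(y,\chi)$, $\chi\in C_c^\infty$, generate the Borel sets of $\sY$. Hence $\Psi$ is a limit in $L^1(\nu)$ of Lipschitz functions of finitely many of them. Composing these with the nearest-point projection onto $\U$ gives local rules. By invariance of $\nu$, the resulting controls converge in probability at every site.
\end{proof}

\begin{theorem}\label{upper}
For every ergodic homogeneous law $m$,
\[
\cW(m)=\inf\{\cJ(m;\Phi):\Phi\text{ is a local feedback}\}.
\]
\end{theorem}

\begin{proof}
A local feedback defines an admissible system, which gives one inequality. For the other, fix $\eps>0$. By Lemma \ref{sampling}, there are $N$ and $\pi\in\sA(m)$ with $a^0\equiv a^\circ$ and $\cJ(\pi)\le\cW(m)+\eps$.

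\medskip\noindent\textbf{Step-I:} \emph{We may assume that $\pi$ is ergodic.}
Let $\mathfrak j(\xi)$ be the cost incurred in the cell $\Box$, so that $\cJ(\pi)=\E\,\mathfrak j$. Take increasing finite partitions which generate $\mathscr I$ up to null sets, and let $A_n(\xi)$ be the atom containing $\xi$. By martingale convergence, for almost every $\xi$ the laws $\pi(\cdot\mid A_n(\xi))$ converge weakly to the ergodic component $\pi_\xi$. They belong to $\sA(m)$ by Lemma \ref{conditioning}, and hence so does $\pi_\xi$. Corollary \ref{costs} and Remark \ref{factor} give
\[
\cJ(\pi_\xi)=\lim_n\E[\,\mathfrak j\mid A_n(\xi)]=\E[\,\mathfrak j\mid\mathscr I](\xi).
\]
Some component therefore has cost at most $\cJ(\pi)$, and we replace $\pi$ by it.

\medskip\noindent\textbf{Step-II:} \emph{Choice of the sampling times.}
Let $0<\eta<T/N$. We delay the switching times $t_1,\dots,t_{N-1}$ one after another, keeping the values $a^k$. Suppose that the first $k-1$ of them have been chosen. Apply Lemma \ref{aperiodic} to the control which holds $a^{k-1}$ until time $T$, and choose the next switching time in $(t_k,t_k+\eta)$ so that the velocity then has an aperiodic law. Later changes do not affect the solution up to that time.

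The delayed control is admissible. By Proposition \ref{wellposed}(ii), its cost is at most $\cW(m)+2\eps$ if $\eta$ is small. Denote the new times again by $t_k$ and the new solution by $u$. Let $m_k$ be the law of $u(t_k)$ and let $\lambda_k$ be the law of $(u(t_k),a^k)$. These are factors of $\pi$, so they are ergodic. The law $m_k$ is aperiodic for $1\le k<N$. Let $\mathfrak j_k$ be the running cost per unit volume on $[t_k,t_{k+1}]$, and put $\mathfrak C_N=\bE\,g(u(T))$.

\medskip\noindent\textbf{Step-III:} \emph{Backward induction.}
We choose $\Phi_{N-1},\dots,\Phi_0$ in this order. Once $\Phi_k,\dots,\Phi_{N-1}$ are chosen, let $\mathfrak C_k$ be the cost of using them from time $t_k$ with initial law $m_k$.

Suppose that the rules with index larger than $k$ are fixed. For an invariant law $\lambda$ on $\sY\times\U^{\Z^d}$ with first marginal $m_k$, let $\Gamma_k(\lambda)$ be the cost of the following system. Start at time $t_k$ with $(y,a)$ distributed as $\lambda$ and with independent noise. Hold $a$ until $t_{k+1}$, and then use the fixed rules.

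In the system of Step-II, $(u(t_k),a^k)$ is independent of the future increments of the noise. By Remark \ref{factor}, the system started from $\lambda_k$ therefore incurs the cost $\mathfrak j_k$ and reaches the law $m_{k+1}$. Its state at $t_{k+1}$ is independent of the later increments. Thus
\[
\Gamma_k(\lambda_k)=\mathfrak j_k+\mathfrak C_{k+1}.
\]
For $k\ge1$, Lemma \ref{simulation} provides local rules $\Psi_n$ with $m_k^{\Psi_n}\to\lambda_k$. The law $\lambda_k\otimes\W$ is ergodic, so Corollary \ref{costs}, applied on $[t_k,T]$, gives $\Gamma_k(m_k^{\Psi_n})\to\Gamma_k(\lambda_k)$. Take $\Phi_k=\Psi_n$ with $n$ so large that
\[
\mathfrak C_k\le\mathfrak j_k+\mathfrak C_{k+1}+\eps/N.
\]
For $k=0$, the constant rule $\Phi_0=a^\circ$ satisfies the same inequality. Summing over $k$, we obtain $\cJ(m;\Phi)=\mathfrak C_0\le\cW(m)+3\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
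By Theorem \ref{upper}, choose $\Phi$ with $\cJ(m;\Phi)\le\cW(m)+\eps/2$. If no $L_0$ and $\delta$ had the stated property, \eqref{mainineq} would fail along sequences with $L_n\to\infty$ and $\mathbf d(m_{y_n},m)\to0$.

The first inequality holds for large $n$ by Theorem \ref{lower}, and the second holds by definition. In the torus systems, the law of $(y,B)$ converges to the ergodic law $m\otimes\W$, and the energy densities converge. Corollary \ref{costs} gives
\[
L_n^{-d}J_{L_n}(y_n;\Phi)\to\cJ(m;\Phi).
\]
The third inequality therefore also holds for large $n$, a contradiction.
\end{proof}

\appendix
\section{Two counterexamples}\label{app}
\subsection{Ergodicity cannot be omitted}

\begin{proposition}\label{ex1}
Let $r=3$ and $4\beta\mu>1$, and take the cost \eqref{enstrophy} with $0\in\U$. If $T$ is small enough, and then $b$ and $\sigma$ are multiplied by a small enough positive constant, the following holds. There are a homogeneous law $m$ and sequences $y_L^1,y_L^2\in\mathbb H_L$ with $\mathbf d(m_{y_L^k},m)\to0$ for $k=1,2$, such that
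\[
\liminf_{L\to\infty}L^{-d}\big|\cV_L(y_L^1)-\cV_L(y_L^2)\big|>0.
\]
\end{proposition}

\begin{proof}
On $(\R/2\pi\Z)^d$ let $Y^k(X)=(\sin kX_2,\sin X_1)$, with third component zero if $d=3$. Put $y_L^k(x)=Y^k(2\pi x/L)$. Both sequences have the same limit $m$. It is the law of the constant field $(\sin\theta_2,\sin\theta_1)$ with independent uniform angles.

For a short time, the ordinary differential equation
\[
\partial_tY+\alpha Y+\beta\cP(|Y|^2Y)=0,\qquad Y(0)=Y^k,
\]
has a solution which is smooth in time with values in the algebra $H^3$. The field $Y(t,2\pi x/L)$ satisfies \eqref{abstract} with $F=0$, up to a residual of order $1/L$ in $\cX_T^*$. By Proposition \ref{wellposed}(iii), the cost per unit volume of the unforced flow converges to $e_k(T)=\langle|Y(T)|^2\rangle$, where the brackets denote the spatial average.

We compute
\begin{align*}
e_k'&=-2\alpha e_k-2\beta\langle|Y|^4\rangle,\\
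e_k''&=-2\alpha e_k'+8\alpha\beta\langle|Y|^4\rangle+8\beta^2\big(\langle|Y|^6\rangle-\langle|\cQ(|Y|^2Y)|^2\rangle\big).
\end{align*}
At $t=0$, only the last term depends on $k$. Since
\[
\dv(|Y^k|^2Y^k)=\sin2X_1\sin kX_2+k\sin X_1\sin2kX_2,
\]
we find
\[
\langle|\cQ(|Y^k|^2Y^k)|^2\rangle=\frac14\Big(\frac1{4+k^2}+\frac{k^2}{1+4k^2}\Big).
\]
This equals $1/10$ for $k=1$ and $49/544$ for $k=2$. Hence $e_1(T)\ne e_2(T)$ for small $T>0$.

Now multiply $b$ and $\sigma$ by $\eta\in(0,1)$. Since $\fc\ge0=\fc(0)$, Proposition \ref{wellposed}(ii) shows that $L^{-d}\cV_L(y_L^k)$ is within $C\sqrt\eta$ of the unforced cost, uniformly in $L$. It remains to take $\eta$ small.
\end{proof}

\subsection{The noise cannot be omitted}

\begin{proposition}
There are data satisfying Hypothesis \ref{hyp}, except that $\sigma=0$, and a constant $c>0$ such that $J_L(0;\Phi)\ge\cV_L(0)+cL^d$ for every local feedback $\Phi$ and every even $L$.
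\end{proposition}

\begin{proof}
Let $b_0\ne0$ be smooth, divergence-free and compactly supported in $(0,1)^d$. With $\mathbf e_1$ the first coordinate vector, take
\[
b=b_0-b_0(\cdot-\mathbf e_1),\qquad\U=[-1,1],\qquad\ell=(1-|u|)^+,\qquad\fc=g=0.
\]
When the fluid is at rest, a local feedback assigns the same value to all actuators, and the total force vanishes. By induction over the sampling intervals, the fluid stays at rest. The cost per unit volume is $T$.

For even $L$, the control $a_z=(-1)^{z_1}$ produces the nonzero divergence-free force $2\sum_z(-1)^{z_1}b_0(x-z)$. By uniqueness, the solution is $2$-periodic and does not depend on $L$. It is not identically zero, so its cost per unit volume is a constant smaller than $T$.
\end{proof}

\end{document}
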